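\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\newcommand{\N}{\mathbb{N}}
\newcommand{\coll}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defn}[1]{\textbf{#1}}

\title{Generating in the Limit with High Precision and Recall\\ Is Equivalent to Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In language generation in the limit, a learner sees strings from an unknown language and must produce new ones. Optimal recall is known to be attainable for countable collections of languages. Models with real weights, however, define uncountable collections. We determine what replaces countability when the learner may hallucinate at a vanishing rate. For any collection of languages of superlinear growth, precision and recall, measured in order of string length, can both be brought arbitrarily close to one if and only if the first $n$ strings of each language can be compressed online to size $o(n)$. For languages of positive density, the condition says that the collection has packing dimension zero. The positive direction is quantitative: for every target and every $n$, the number of hallucinations up to the $n$-th string and the shortfall from optimal recall are both at most a constant times the description length. As a consequence, one generator attains precision one and optimal recall on all sufficiently fast-growing languages defined by weighted automata or neural networks with real weights. Already for weighted automata, we show that infinitely many hallucinations are unavoidable.
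\end{abstract}

\section{Introduction}

Few collections of languages can be identified from positive examples \citep{gold,angluin}. \citet{km} showed that producing new examples is much easier. For every countable collection, some generator eventually outputs only unseen strings of the target. \citet{kwa,kwb} then asked how much of the target such a generator can cover. If the adversary reveals a fraction $\alpha$ of the target, the optimal guarantee is $\alpha/2$; see \citet{cai} for simpler and for randomized algorithms. \citet{sbc} interpreted coverage as recall, added a notion of precision that tolerates infinitely many errors, and obtained the optimal recall $\alpha/(k+1)$ for eventually valid generators against an adversary who reveals $k$ strings per round. They also showed that rare hallucinations can improve coverage, as did \citet{ganju} and \citet{flood} in related settings.

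These guarantees assume a countable collection. That assumption fails for a finite automaton with a single real parameter \citep{rabin}. Beyond countable collections, \citet{pwz} proved that a vanishing hallucination rate is strictly more permissive than finitely many errors, and they constructed strict hierarchies in hallucination rate and coverage. There are also characterizations of eventual validity \citep{witness} and of uniformly sublinear mistake bounds \citep{noregret}, but neither criterion involves recall. This leaves the basic question of the precision--recall framework unanswered: \emph{which collections can be generated with high precision and high recall?}

We show that the answer is compression. Imagine transmitting the first $n$ strings of the target, which arrive in an arbitrary order. We may send some bits in advance, and we must send verbatim every string that the receiver cannot yet infer. A collection is compressible if $o(n)$ bits and $o(n)$ verbatim strings suffice.

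Our contributions, summarized in Figure~\ref{fig:summary}, are as follows. First, we turn any compression scheme into a generator whose hallucinations and lost recall are bounded by the compressed size, on every prefix of every language (Theorem~\ref{thm:upper}). Second, we turn generators back into compression schemes. This gives an exact characterization under a mild growth condition (Theorem~\ref{thm:main}). It also shows that optimal recall for all batch sizes, even with unrestricted errors, implies that precision one is attainable. Third, we apply the result to automata and neural networks with real weights, for which we prove that the theorem of \citet{km} fails (Theorems~\ref{thm:real} and~\ref{thm:separation}). These results measure precision in the same order as recall. Finally, we treat precision measured in the order of generation (\S\ref{sec:chrono}). All results are information-theoretic, and we make no claims about running time.

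\begin{figure}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Collection} & \textbf{Hallucinations up to $t_n$} & \textbf{Recall} & \textbf{Source}\\
\midrule
Countable & $O(1)$ & $\ge\alpha/(k+1)$ & prior work (\S\ref{sec:game})\\
Compressible and addressable & $O(\text{description length})=o(n)$ & $\ge\alpha/(k+1)$ & Thm.~\ref{thm:upper}\\
Weighted automata, superlinear growth & $O(|t_n|)$, necessarily unbounded & $\ge\alpha/(k+1)$ & Thms.~\ref{thm:real}, \ref{thm:separation}\\
Neural networks, superpolynomial growth & $\mathrm{poly}(|t_n|)$ & $\ge\alpha/(k+1)$ & Thm.~\ref{thm:real}\\
Incompressible & any number & $<1/(k+1)$ & Thm.~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Guarantees for novel generators that output at most one string per round. The $n$-th string of the target is $t_n$. The adversary reveals at most $k$ strings per round and a fraction $\alpha$ of the target overall. The last row holds for all large $k$, on some target and some exhaustion with $\alpha=1$.}
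\label{fig:summary}
\end{figure}

\section{Approximate learning and compression}

\subsection{Preliminaries}

Fix a finite alphabet $\Sigma$ with at least two symbols. Let $\prec$ order $\Sigma^*$ by length and then lexicographically. A \defn{collection} $\coll$ is any set of infinite languages, not necessarily countable. For a target $T\in\coll$, let $t_1\prec t_2\prec\cdots$ be its strings and let $T_n=\{t_1,\dots,t_n\}$. Logarithms are to base $2$.

The \defn{growth} of $T$ is $g(j)=|T\cap\Sigma^{\le j}|$. It is \defn{superlinear} if $g(j)/j\to\infty$, \defn{superpolynomial} if $g(j)/j^a\to\infty$ for every $a$, and \defn{exponential} if $g(j)\ge2^{\delta j}$ for some $\delta>0$ and all large $j$. Since $n>g(|t_n|-1)$, these conditions give, respectively, $|t_n|=o(n)$, $|t_n|^a=o(n)$ for every $a$, and $|t_n|=O(\log n)$.

We use the terminology of \citet{sbc}. An \defn{exhaustion} of a language $X$ is a chain $\emptyset=X_0\subseteq X_1\subseteq\cdots$ of finite sets with union $X$. It is \defn{$k$-step} if every increment $\Delta X_m=X_m\setminus X_{m-1}$ has at most $k$ elements, and \defn{single-step} if $k=1$. The \defn{recall} of $X$ and the \defn{precision} of an exhaustion of $X$ are, respectively,
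\begin{equation}
\liminf_{n\to\infty}\frac{|X\cap T_n|}{n}
\qquad\text{and}\qquad
\liminf_{m\to\infty}\frac{|X_m\cap T|}{|X_m|}.
\end{equation}
The recall is also called the lower density of $X$ in $T$. If $X$ is finite, we set its precision to $0$.

A \defn{code} on a countable set $B$ is a function $\ell\colon B\to[0,\infty]$ with $\sum_b2^{-\ell(b)}\le1$. We build codes by the usual rules. An integer $i\ge0$ costs $2\log(i+2)$ bits. An element of a known set of size $N$ costs $\log N$ bits. A tuple costs the sum of the costs of its entries. An object with several descriptions costs as much as the cheapest one.

\subsection{Compressible collections}

\paragraph{A warm-up.} The simplest way to compress a collection is to give a code $\ell$ on finite sets such that
\begin{equation}\label{eq:plain}
\ell(T_n)=o(n)\qquad\text{for every }T\in\coll .
\end{equation}
Here and below, the rate of convergence may depend on $T$. A countable collection satisfies \eqref{eq:plain}, because $T_n$ is described by $n$ and the index of $T$. So does the uncountable collection of all $T$ for which $T_n$ has prefix Kolmogorov complexity $o(n)$. For sparse languages, however, \eqref{eq:plain} is too demanding. One long string can cost many bits, whereas missing it costs a generator just one string. We therefore allow strings to be sent verbatim at unit cost.

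\begin{definition}[Decoder]\label{def:decoder}
A \defn{decoder} consists of a countable set of messages, a code $\ell$ on that set, and a map $D$. The map takes a message $b$ and a finite list $z$ of strings, called \defn{literals}, to a finite set $D(b,z)\subseteq\Sigma^*$.

Let $x_1,\dots,x_n$ be an ordering of a finite set $F$. To \defn{scan} it with message $b$, start with $z$ empty and, for $i=1,\dots,n$, append $x_i$ to $z$ if $x_i\notin D(b,z)$. The scan is \defn{sound} if $D(b,z)\subseteq F$ for every value that $z$ takes. Its \defn{cost} is $\ell(b)$ plus the final number of literals. The \defn{compressed size} of $F$ is
\begin{equation}
\kappa(F)=\max_{\text{orderings of }F}\ \ \min_{b\text{ giving a sound scan}}\ \text{cost},
\end{equation}
where $\min\emptyset=\infty$.
\end{definition}

\begin{definition}
A collection $\coll$ is \defn{compressible} if some decoder satisfies $\kappa(T_n)=o(n)$ for every $T\in\coll$. It is \defn{addressable} if some code $c$ on $\Sigma^*$ satisfies $c(t_n)=o(n)$ for every $T\in\coll$.
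\end{definition}

Addressability asks only that the \emph{single} string $t_n$ can be named in $o(n)$ bits. Every collection of languages of superlinear growth is addressable, since a string $y$ can be spelled out in $O(|y|+1)$ bits. Condition \eqref{eq:plain} implies both properties. Indeed, given a code $\ell$ on finite sets, put $D(F,z)=F$ and $c(y)=\min\{\ell(F):\max F=y\}$. Then
\begin{equation}\label{eq:plainbound}
\kappa(T_n)\le\ell(T_n),\qquad c(t_n)\le\ell(T_n).
\end{equation}

\begin{example}[Literals help]
For each $j$, choose any set $S_j$ of $j$ binary strings of length $j$. Let $T$ be the union of the blocks $\{u\#0^i:0\le i\le\sqrt j\}$ over all $j$ and all $u\in S_j$. If $|t_n|=j$, then $n=\Theta(j^{5/2})$, and a typical $T_n$ needs $\Theta(j^3)$ bits. Now send $t_n$ as the message, and let each literal decode to the part of its block up to $t_n$. This gives $\kappa(T_n)=O(j^2)=o(n)$.
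\end{example}

\paragraph{Relation to sample compression.} Definition~\ref{def:decoder} is an online version of the sample compression schemes with side information of \citet{lw86}, for positive examples only. Keeping exactly the examples that were not predicted is the device by which \citet{fw} compress with an online learner. Note that the message may depend on all of $F$ and on its ordering. A generator knows neither.

\section{Generation in the limit}\label{sec:game}

An adversary picks $T\in\coll$ and an exhaustion $(A_m)$ of an infinite set $A\subseteq T$. The exhaustion is \defn{full} if $A=T$. We write $\alpha$ for the recall of $A$. In round $m$, a \defn{generator} maps the history $(A_1,\dots,A_m)$ to a finite, possibly empty set $\Delta G_m$. This defines an exhaustion $(G_m)$ of the generated language $G$. The generator is \defn{$s$-step} if always $|\Delta G_m|\le s$. The strings in $G\setminus T$ are \defn{hallucinations}.

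All our generators are \defn{novel}, meaning that $\Delta G_m$ is disjoint from $A_m\cup G_{m-1}$. They are deterministic except in Theorem~\ref{thm:random}. A string is \defn{used} once it has been revealed or generated. It is \defn{stolen} if it is revealed without having been generated, and in that case it never enters $G$.

For a countable collection and a $k$-step adversary, some single-step generator makes finitely many hallucinations and has recall at least $\alpha/(k+1)$. This is due to \citet{kwb} for $k=1$ and to \citet{sbc} in general. The loss is caused by stealing. Even if $T$ is known, no $s$-step generator can guarantee recall above $s/(s+k)$ on $k$-step full exhaustions (Appendix~\ref{app:locking}).

\paragraph{Two orders for precision.} Precision depends on an exhaustion of $G$, and there are two natural choices. \defn{Sorted precision} exhausts $G$ in the order $\prec$, just as recall exhausts $T$. It depends only on the languages $G$ and $T$. \defn{Chronological precision} uses $(G_m)$, and is the choice made by \citet{sbc}. The two differ. For instance, a generator that outputs every invalid string, but only in rare rounds, can have chronological precision one. We work with sorted precision first and return to chronological precision in \S\ref{sec:chrono}.

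\section{Generating from compressible collections}

\subsection{From compression to generation}

Our first result makes no assumption on the target.

\begin{theorem}\label{thm:upper}
Fix a decoder, a code $c$ on $\Sigma^*$ and $s\in\N$. There is an $s$-step generator with the following property. Let $T$ be any infinite language, let $k\in\N$, and let $(A_m)$ be any $k$-step exhaustion of a subset of $T$. Put $K_n=4\kappa(T_n)+2c(t_n)+5$. Then, for all $m$ and $n$,
\begin{subequations}
\begin{align}
|\{y\in G\setminus T:y\preceq t_n\}|&\le sK_n,\label{eq:err}\\
|G_m\cap T_n|&\ge\frac{s}{s+k}\,|A_m\cap T_n|-sK_n,\label{eq:rec}\\
|G_m\setminus T|&\le sK_n\qquad\text{if }A_m\subseteq T_n.\label{eq:time}
\end{align}
\end{subequations}
\end{theorem}

\begin{proofsketch}
For each message and each guess $h$ of $t_n$, the generator keeps two weighted monitors. Both run the decoder on stolen strings up to $h$. The weight of a \emph{precision monitor} grows when the generator outputs a string up to $h$ that the monitor has not decoded. The weight of a \emph{recall monitor} grows when the adversary steals a string up to $h$, and shrinks when the generator outputs a decoded one. Every monitor is penalized when it needs a literal.

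We give each string a score such that the total weight cannot increase if the generator's strings score at least as high as the adversary's. The generator ensures this by taking the best unused strings. Hence no monitor ever has weight above one. The monitors with the right message for $T_n$ start with weight $2^{-O(K_n)}$ and lose a factor of at most $2^{O(K_n)}$ to penalties, which gives the bounds.
\end{proofsketch}

The full proof is in Appendix~\ref{app:upper}. Raising the weight of the hypotheses under which an output is wrong is due to \citet{joshi}, and \citet{kpr} used it to bound mistakes on countable collections. We also draw on weighted majority \citep{lw94}, sleeping experts \citep{freund} and the potential of \citet{es} for positional games. The additional ingredient is a single score that controls errors and stolen strings at all horizons at once.

For example, take $s=k=1$ and apply \eqref{eq:plainbound} to prefix Kolmogorov complexity $\mathrm K$. We obtain one generator that, on every full exhaustion of every infinite language, outputs $n/2-O(\mathrm K(T_n))$ of the first $n$ strings and makes $O(\mathrm K(T_n))$ hallucinations up to $t_n$. The linear dependence of the number of hallucinations on the description length cannot be improved in general (Appendix~\ref{app:tight}).

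\begin{proposition}\label{prop:tight}
For every $\theta\in(0,1)$ there is a collection with a code $\ell(T_n)=O(n^\theta)$ such that the following holds. If a generator guarantees a fixed positive recall on all single-step full exhaustions, then on one of them it makes $\Omega(n^\theta)$ hallucinations up to $t_n$ for infinitely many $n$.
\end{proposition}

\subsection{From generation to compression}

We now state our main result.

\begin{theorem}\label{thm:main}
For every addressable collection $\coll$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\coll$ is compressible.
\item[(b)] For every $s$, some $s$-step generator has sorted precision $1$ and recall at least $\alpha s/(s+k)$ for all $T\in\coll$, all $k$, and all $k$-step exhaustions with $\alpha>0$.
\item[(c)] For every $\eps>0$, some generator has sorted precision and recall at least $1-\eps$ on all single-step full exhaustions of all $T\in\coll$.
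\item[(d)] For infinitely many $k$, some single-step generator has recall at least $1/(k+1)$ on all $k$-step full exhaustions of all $T\in\coll$.
\end{enumerate}
The implication (d)$\Rightarrow$(a) holds without addressability.
\end{theorem}

In (c), the generator may output any finite number of strings per round. In (d), nothing is assumed about precision.

\begin{proofsketch}
Theorem~\ref{thm:upper} gives (a)$\Rightarrow$(b), and (c) and (d) follow from (b). For the converses, we use the generator as a decoder. Under (c), we feed it only those strings of $T_n$ that it has not produced. These are the literals. There are few of them because recall is high, and the message lists the positions of the few wrong outputs.

Under (d), the generator outputs only a $1/(k+1)$ fraction of $T_n$, so we let it write the adversary's batches as well. Starting from a literal $u_1$, let $u_2$ be its answer to the batch $\{u_1\}$. Let $u_3$ be the answer it would give to $\{u_1,u_2\}$ instead, and so on. If an answer is missing or lies outside $T_n$, the adversary plays that batch and the generator loses a round. Optimal recall allows few lost rounds. In each other round, one literal determines $k+1$ strings. The resulting compressed size is $O(n\log(k+1)/k)$.
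\end{proofsketch}

The full proof is in Appendix~\ref{app:main}. Eventual validity is not preserved even by finite unions \citep{hanneke,bai}. Generation with high precision and recall behaves differently.

\begin{corollary}
A countable union of addressable collections that satisfy (a)--(d) is addressable and satisfies (a)--(d).
\end{corollary}
\begin{proof}
Prefix each message and each address by the index of its collection.
\end{proof}

Literals can be eliminated when a constant fraction of the well-formed strings is valid. Call $\coll$ \defn{thick} if there are languages $U_1,U_2,\dots$ such that each $T\in\coll$ is a subset of positive lower density of some $U_i$. The \defn{upper box dimension} of a collection is $\limsup_N\frac1N\log P_N$, where $P_N$ counts the distinct restrictions of its languages to the first $N$ strings of $\Sigma^*$. The \defn{packing dimension} is the infimum, over countable covers of the collection, of the supremum of the upper box dimensions of the pieces.

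\begin{corollary}\label{cor:thick}
A thick collection is addressable, and it satisfies (a)--(d) if and only if some code on finite sets satisfies \eqref{eq:plain}. If every $T\in\coll$ has positive lower density in $\Sigma^*$, this holds if and only if $\coll$ has packing dimension zero.
\end{corollary}

The proof is in Appendix~\ref{app:thick}. The link between code length and packing dimension is well known \citep[see][]{ahlm}.

\begin{example}[Recall $1/2$ alone does not force compression]
Split $\Sigma^*$ into consecutive pairs. Consider the unions of pairs that contain every second pair. This collection has packing dimension $1/4$. Still, outputting the partner of each revealed string, when it is unused, gives recall at least $1/2$ on single-step full exhaustions, without any errors. So (d) cannot be restricted to $k=1$.
\end{example}

\subsection{Generation from models with real weights}

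A \defn{cut-point language} has the form $\{w:\lambda^\top M_{w_1}\cdots M_{w_{|w|}}\mu>\xi\}$, with real vectors $\lambda,\mu$, real matrices $M_a$ and a real threshold $\xi$. These are the languages of weighted automata, and they include all regular languages.

More generally, a \defn{real-weight model} is a finite program with finitely many real parameters that accepts or rejects strings. The number of operations is bounded by a polynomial in the input length, independently of the parameters. Each operation is $+$, $-$, $\times$, $/$, $\exp$ or a comparison. This covers thresholded recurrent networks and softmax transformers that are built from these operations.

\begin{theorem}\label{thm:real}
There is one single-step generator that has sorted precision $1$ and recall at least $\alpha/(k+1)$, for all $k$ and all $k$-step exhaustions with $\alpha>0$, on each of the following targets.
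\begin{enumerate}
\item Every cut-point language of superlinear growth. With $p$ real parameters, there are $O(p(|t_n|+1))$ hallucinations up to $t_n$.
\item Every language of superpolynomial growth defined by a real-weight model. The number of hallucinations up to $t_n$ is polynomial in $|t_n|$.
\end{enumerate}
\end{theorem}

For a cut-point language of exponential growth, this is $O(\log n)$ hallucinations up to the $n$-th valid string. They cannot be reduced to finitely many, even if we give up on recall.

\begin{theorem}\label{thm:separation}
Let $\Sigma=\{0,1,\#\}$. For every generator there are a cut-point language of exponential growth and a single-step full exhaustion of it on which $G$ is finite or $G\setminus T$ is infinite.
\end{theorem}

\begin{proofsketch}
The adversary presents a regular language until the generator outputs a string $y_1$. It withholds $y_1$ and presents a regular language whose new strings extend $y_1\#$, until the generator outputs one of them, $y_2$. Continuing in this way, it withholds strings that are all prefixes of one infinite word. A three-state automaton can store that word in a real number and reject exactly those strings.
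\end{proofsketch}

Both theorems are proved in Appendix~\ref{app:real}. \citet{pwz} and \citet{noregret} separated finitely many errors from a vanishing error rate using purpose-built collections. Theorems~\ref{thm:real} and~\ref{thm:separation} place such a separation inside a classical model class, with optimal recall on the positive side.

\subsection{Generation with chronological precision}\label{sec:chrono}

Chronological precision raises one more difficulty. The adversary can jump to very long strings before the generator has produced enough valid ones to absorb new errors. Call an exhaustion \defn{paced} if there is $C\in\N$ with $A_m\subseteq T_{C|A_m|}$ for all $m$. For paced adversaries, compression is again the right condition.

\begin{theorem}\label{thm:paced}
If $\coll$ is compressible and addressable, the generators in Theorem~\ref{thm:main}(b) can be chosen to have chronological precision $1$ on all paced $k$-step exhaustions.

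A thick collection is compressible if and only if, for every $\eps>0$, there are an $s$ and an $s$-step generator with chronological precision $1$ and recall at least $1-\eps$ on all paced single-step full exhaustions.
\end{theorem}

For deterministic single-step generators, some restriction on the adversary is necessary.

\begin{proposition}\label{prop:jump}
There is a thick collection of languages of exponential growth, with a code $\ell(T_n)=O(\log^3n)$, on which every deterministic single-step generator has recall $0$ or chronological precision at most $1/2$ for some single-step full exhaustion.
\end{proposition}

Randomization removes the restriction for that collection, and for all real-weight models of exponential growth.

\begin{theorem}\label{thm:random}
Suppose that every $T\in\coll$ has exponential growth, and that some code on finite sets bounds $\ell(T_n)$ by a polynomial in $|t_n|$, which may depend on $T$. Then there is a randomized single-step generator such that, for every fixed $T\in\coll$ and $k$-step exhaustion with $\alpha>0$, almost surely both precisions are $1$ and the recall is at least $\alpha/(k+1)$.
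\end{theorem}

\begin{proofsketch}
Simulate the generator of Theorem~\ref{thm:upper}, but release its first outputs of each length only with small probability. Double this probability in phases until it reaches one. Each phase is much longer than the total number of errors at that length, so the released errors are outweighed by the strings released in the previous phase. Only $o(n)$ strings of $T_n$ are suppressed.
\end{proofsketch}

The three proofs are in Appendix~\ref{app:chrono}. The positive results here use the generator's freedom to output nothing in a round, which the model of \citet{sbc} allows. Theorem~\ref{thm:main} does not depend on this freedom (Appendix~\ref{app:main}).

\section{Conclusion}

For addressable collections, high sorted precision and high recall are attainable exactly when the collection is compressible. Description length bounds the number of hallucinations, and the bound is tight in the worst case. Countable collections lie at the low end of this scale. Models with real weights lie only slightly higher, yet they already force infinitely many hallucinations. For chronological precision, we obtained a characterization for thick collections and paced adversaries, and a sufficient condition for arbitrary exhaustions. An exact condition for arbitrary exhaustions remains open, as does the question of efficient generation.

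\begin{thebibliography}{99}\small

\bibitem[Angluin(1980)]{angluin} D.~Angluin. Inductive inference of formal languages from positive data. \emph{Information and Control}, 45, 1980.

\bibitem[Anthony and Bartlett(1999)]{ab} M.~Anthony and P.~Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem[Athreya et~al.(2007)]{ahlm} K.~Athreya, J.~Hitchcock, J.~Lutz, and E.~Mayordomo. Effective strong dimension in algorithmic information and computational complexity. \emph{SIAM Journal on Computing}, 37, 2007.

\bibitem[Bai et~al.(2026)]{bai} Y.~Bai, D.~Panigrahi, and I.~Zhang. Language generation in the limit: Noise, loss, and feedback. In \emph{SODA}, 2026.

\bibitem[Blum and Blum(1975)]{bb} L.~Blum and M.~Blum. Toward a mathematical theory of inductive inference. \emph{Information and Control}, 28, 1975.

\bibitem[Cai et~al.(2026)]{cai} Z.~Cai, S.~Li, Y.~Shen, K.~Wang, and P.~Zhang. Dense language generation made simple: Deterministic, randomized, and multi-order algorithms. arXiv:2608.01320, 2026.

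\bibitem[Erd\H{o}s and Selfridge(1973)]{es} P.~Erd\H{o}s and J.~Selfridge. On a combinatorial game. \emph{Journal of Combinatorial Theory, Series A}, 14, 1973.

\bibitem[Floyd and Warmuth(1995)]{fw} S.~Floyd and M.~Warmuth. Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \emph{Machine Learning}, 21, 1995.

\bibitem[Freund et~al.(1997)]{freund} Y.~Freund, R.~Schapire, Y.~Singer, and M.~Warmuth. Using and combining predictors that specialize. In \emph{STOC}, 1997.

\bibitem[Ganju et~al.(2026)]{ganju} A.~Ganju, T.~McVoy, S.~Dughmi, and S.-H.~Teng. A theory of time-sensitive language generation: Sparse hallucination beats mode collapse. arXiv:2605.11302, 2026.

\bibitem[Gold(1967)]{gold} E.~M.~Gold. Language identification in the limit. \emph{Information and Control}, 10, 1967.

\bibitem[Goldberg and Jerrum(1995)]{gj} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.

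\bibitem[Hanneke et~al.(2025)]{hanneke} S.~Hanneke, A.~Karbasi, A.~Mehrotra, and G.~Velegkas. On union-closedness of language generation. arXiv:2506.18642, 2025.

\bibitem[Joshi et~al.(2025)]{joshi} N.~Joshi et~al. Learning to answer from correct demonstrations. Preprint, 2025.

\bibitem[Karpinski and Macintyre(1997)]{kmac} M.~Karpinski and A.~Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{Journal of Computer and System Sciences}, 54, 1997.

\bibitem[Kleinberg and Mullainathan(2024)]{km} J.~Kleinberg and S.~Mullainathan. Language generation in the limit. In \emph{NeurIPS}, 2024.

\bibitem[Kleinberg et~al.(2026)]{kpr} J.~Kleinberg, C.~Peale, and O.~Reingold. Mistake-bounded language generation. arXiv:2605.10809, 2026.

\bibitem[Kleinberg and Wei(2025a)]{kwa} J.~Kleinberg and F.~Wei. Density measures for language generation. In \emph{FOCS}, 2025.

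\bibitem[Kleinberg and Wei(2025b)]{kwb} J.~Kleinberg and F.~Wei. Language generation and identification from partial enumeration: Tight density bounds and topological characterizations. arXiv:2511.05295, 2025.

\bibitem[J.~Li et~al.(2026)]{noregret} J.~Li, V.~Raman, and A.~Tewari. No-regret language generation. arXiv:2610.23641, 2026.

\bibitem[X.~Li et~al.(2026a)]{flood} X.~Li, A.~Han, D.~Shi, Z.~Gao, J.~Jiang, and J.~Gao. Flood and harvest: The provable necessity of trivia for generating valuable mathematics via the lens of language generation in the limit. arXiv:2606.14688, 2026.

\bibitem[X.~Li et~al.(2026b)]{witness} X.~Li, A.~Han, J.~Jiang, and J.~Gao. Characterizing language generation in the limit: Finite witnesses and a separation-width hierarchy. arXiv:2609.10525, 2026.

\bibitem[Littlestone and Warmuth(1986)]{lw86} N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Manuscript, 1986.

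\bibitem[Littlestone and Warmuth(1994)]{lw94} N.~Littlestone and M.~Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108, 1994.

\bibitem[Panigrahi et~al.(2026)]{pwz} D.~Panigrahi, F.~Wei, and I.~Zhang. Hallucination rates in language generation. arXiv:2607.23361, 2026.

\bibitem[Rabin(1963)]{rabin} M.~Rabin. Probabilistic automata. \emph{Information and Control}, 6, 1963.

\bibitem[Strauss et~al.(2026)]{sbc} I.~Strauss, A.~Butoi, and R.~Cotterell. Generating in the limit with infinitely many hallucinations. arXiv:2606.28354, 2026.

\bibitem[Warren(1968)]{warren} H.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the AMS}, 133, 1968.

\end{thebibliography}

\newpage
\appendix

\section{Generation from a decoder}\label{app:upper}

This appendix proves Theorem~\ref{thm:upper}.

\subsection{The generator}

Let $\bot$ stand for ``no string'', and place it after every string in the order $\prec$. For each message $b$ we create the following \defn{monitors}:
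\begin{itemize}
\item for each $h\in\Sigma^*$, a recall monitor and a precision monitor with horizon $h$, each of initial weight $2^{-\ell(b)-c(h)-2}$;
\item one precision monitor without a horizon, of initial weight $2^{-\ell(b)-2}$.
\end{itemize}
The total initial weight is at most $3/4$. A monitor \defn{watches} the strings up to and including its horizon, or all strings if it has none. No monitor watches $\bot$.

Monitor $i$ has a message $b_i$, a current weight $w_i$, and a list $z_i$ that is initially empty. Its decoded set is $C_i=D(b_i,z_i)$. For $u\in\Sigma^*\cup\{\bot\}$, define
\begin{align}
o_i(u)&=\mathbf 1[\,i\text{ watches }u\text{ and }u\notin C_i\,],\\
d_i(u)&=\mathbf 1[\,i\text{ is a recall monitor and watches }u\,].
\end{align}
The \defn{score} of $u$ and the \defn{update factor} of monitor $i$ are
\begin{equation}
q(u)=\sum_iw_i\Bigl(d_i(u)-\tfrac32o_i(u)\Bigr),\qquad
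f_i(x,y)=4^{-o_i(x)}\Bigl(\tfrac32\Bigr)^{d_i(x)-d_i(y)+o_i(y)}.
\end{equation}
In particular, $q(\bot)=0$. The generator is Algorithm~\ref{alg:gen}. It does not depend on $k$.

\begin{algorithm}[h]
\caption{Generation from a decoder. \textbf{Input:} an exhaustion $(A_m)$. \textbf{Ensures:} a novel $s$-step exhaustion $(G_m)$.}
\label{alg:gen}
\begin{algorithmic}[1]
\STATE $G_0\gets\emptyset$; observe $A_1$
\FOR{$m=1,2,\dots$}
\STATE among the strings outside $A_m\cup G_{m-1}$ with positive score, let $y_1,\dots,y_s$ be the $s$ with the highest scores; break ties by $\prec$, and pad with $\bot$ if there are fewer than $s$
\STATE $G_m\gets G_{m-1}\cup(\{y_1,\dots,y_s\}\setminus\{\bot\})$
\STATE observe $A_{m+1}$; let $x_m$ be the least string of $\Delta A_{m+1}\setminus G_m$, or $\bot$ if there is none
\STATE for every $i$, set $w_i\gets w_i\prod_{r=1}^sf_i(x_m,y_r)^{1/s}$
\STATE for every $i$ with $o_i(x_m)=1$, append $x_m$ to $z_i$
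\ENDFOR
\end{algorithmic}
\end{algorithm}

Line 3 is well defined whenever the total weight is finite. For any $\eta>0$, finitely many recall monitors carry all but $\eta$ of the weight of the recall monitors, and together they watch finitely many strings. So only finitely many strings have score above $\eta$. Finiteness of the total weight follows by induction from the next lemma.

\subsection{The total weight}

\begin{lemma}\label{lem:potential}
Line 6 does not increase $\sum_iw_i$.
\end{lemma}

\begin{proof}
Write $x=x_m$. First, $q(x)\le q(y_r)$ for every $r$. If $x=\bot$, this holds because $q(y_r)\ge0$. Otherwise $x\notin A_m\cup G_m$, so $x$ was available in line 3 and was not chosen. If $q(x)>0$, then $s$ strings with scores at least $q(x)$ were chosen. If $q(x)\le0$, the claim is again clear.

Fix $y=y_r$ and put
\begin{equation}
\delta_i=d_i(x)-d_i(y),\qquad \zeta_i=\delta_i+\tfrac32\bigl(o_i(y)-o_i(x)\bigr).
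\end{equation}
Then $\sum_iw_i\zeta_i=q(x)-q(y)\le0$. If $\delta_i=1$, then $i$ does not watch $y$, so $o_i(y)=0$. Likewise, $\delta_i=-1$ implies $o_i(x)=0$. This leaves eight cases:
\begin{center}
\begin{tabular}{@{}l|cc|cccc|cc@{}}
\toprule
$\delta_i$ & $1$&$1$&$0$&$0$&$0$&$0$&$-1$&$-1$\\
$o_i(x)$ & $0$&$1$&$0$&$0$&$1$&$1$&$0$&$0$\\
$o_i(y)$ & $0$&$0$&$0$&$1$&$0$&$1$&$0$&$1$\\
\midrule
$\zeta_i$ & $1$&$-1/2$&$0$&$3/2$&$-3/2$&$0$&$-1$&$1/2$\\
$f_i(x,y)$ & $3/2$&$3/8$&$1$&$3/2$&$1/4$&$3/8$&$2/3$&$1$\\
\bottomrule
\end{tabular}
\end{center}
By inspection,
\begin{equation}
f_i(x,y)\le1+\zeta_i/2\quad\text{if }\delta_i\ge0,\qquad
f_i(x,y)\le1+\zeta_i/3\quad\text{if }\delta_i\le0.
\end{equation}
Each monitor watches an initial segment of $\prec$. Hence $\delta_i\ge0$ for all $i$ if $x\preceq y$, and $\delta_i\le0$ for all $i$ otherwise. In either case, one of the two inequalities applies to all monitors at once. Summing it gives $\sum_iw_if_i(x,y)\le\sum_iw_i$. Finally, the inequality of arithmetic and geometric means yields
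\begin{equation}
\sum_iw_i\prod_{r=1}^sf_i(x,y_r)^{1/s}\le\frac1s\sum_{r=1}^s\sum_iw_if_i(x,y_r)\le\sum_iw_i.\qedhere
\end{equation}
\end{proof}

\subsection{The three bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a run and an $n$ with $K_n<\infty$. The strings $x_m$ with $x_m\preceq t_n$ are distinct elements of $T_n$. List them in order of $m$ and extend the list to an ordering of $T_n$. Let $b$ give a sound scan of this ordering, with $L$ literals and $\ell(b)+L\le\kappa(T_n)$.

The two monitors with message $b$ and horizon $t_n$ carry out an initial part of this scan. Their decoded sets therefore stay inside $T_n$, and each is penalized by the factor $1/4$ at most $L$ times. Consider either monitor after any number of updates, and let $X$ be the exponent of $3/2$ that it has accumulated. By Lemma~\ref{lem:potential},
\begin{equation}
2^{-\ell(b)-c(t_n)-2}\,4^{-L}\,(3/2)^X\le1.
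\end{equation}
Since $\log(3/2)>1/2$, we get
\begin{equation}\label{eq:X}
X\le2\bigl(\ell(b)+c(t_n)+2+2L\bigr)\le K_n-1.
\end{equation}

\paragraph{Hallucinations up to $t_n$.} For the precision monitor, $sX$ counts the outputs up to $t_n$ that were outside its decoded set when they were produced. This includes every hallucination up to $t_n$, so \eqref{eq:X} gives \eqref{eq:err}.

\paragraph{Recall.} For the recall monitor after $m-1$ updates, $X=R-V/s$. Here $R$ is the number of $m'<m$ with $x_{m'}\preceq t_n$, and $V$ counts the outputs that were in its decoded set. Thus $V\le|G_m\cap T_n|$. A string of $T_n$ can be stolen in round $m'+1$ only if $x_{m'}\preceq t_n$. Including round $1$, at most $k(R+1)$ strings of $T_n$ are stolen by round $m$. Every other string of $A_m\cap T_n$ is in $G_m$. By \eqref{eq:X},
\begin{equation}
|A_m\cap T_n|\le|G_m\cap T_n|+k(R+1)\le\Bigl(1+\frac ks\Bigr)|G_m\cap T_n|+kK_n.
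\end{equation}
Multiplying by $s/(s+k)$ gives \eqref{eq:rec}.

\paragraph{Hallucinations up to round $m$.} Suppose $A_m\subseteq T_n$. Then $x_1,\dots,x_{m-1}$ lie in $T_n\cup\{\bot\}$. During the first $m-1$ updates, the monitor with message $b$ and no horizon therefore carries out the same scan, and \eqref{eq:X} holds for it too. Its exponent counts every hallucination in $G_{m-1}$, so there are at most $s(K_n-1)$ of them. Round $m$ adds at most $s$ more, which proves \eqref{eq:time}.
\end{proof}

\paragraph{Countable collections.} The same argument recovers the known results of \S\ref{sec:game}. Given languages $L_1,L_2,\dots$, use the code from the warm-up. For each $j$, add a precision monitor without a horizon, with constant decoded set $L_j$ and initial weight $2^{-j-2}$. The total weight is still at most one, and Lemma~\ref{lem:potential} does not use finiteness of the decoded sets. If $T=L_j$, this monitor is never penalized. Hence there are at most $2s(j+2)$ hallucinations in total, while \eqref{eq:rec} still holds.

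\section{The characterization}

\subsection{Locking histories}\label{app:locking}

Fix a generator, a target $T$ and $k\in\N$. In this subsection, a \defn{history} is a finite $k$-step chain $A_1\subseteq\dots\subseteq A_m\subseteq T$. It determines $G_m$. It \defn{settles} $T_n$ if $T_n\subseteq A_m\cup G_m$. The following is a locking-sequence argument in the style of \citet{bb}.

\begin{lemma}\label{lem:lock}
Suppose that the generator has recall greater than $r$ on every $k$-step full exhaustion of $T$. Then every history has an extension $\sigma$, and there is an $n_0$, with the following property. For all $n\ge n_0$, every history that extends $\sigma$ and settles $T_n$ satisfies
\begin{equation}\label{eq:lock1}
|G_m\cap T_n|\ge rn.
\end{equation}
If the sorted precision also exceeds $1/(1+\eta)$ on every such exhaustion, for some $\eta>0$, we may require in addition that
\begin{equation}\label{eq:lock2}
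|\{y\in G_m\setminus T:y\preceq t_n\}|\le\eta n.
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. Starting from the given history, alternate two operations. First, extend the history so that it settles some $T_n$ and violates a required inequality, with $n$ larger than before. Second, reveal the least unrevealed string of $T$. The result is a $k$-step full exhaustion.

Once $T_n$ is settled, novelty gives $G\cap T_n=G_m\cap T_n$. So if \eqref{eq:lock1} is violated infinitely often, the recall is at most $r$. Otherwise \eqref{eq:lock2} is violated infinitely often. Then arbitrarily long initial segments of $G$ contain at most $n$ valid strings and more than $\eta n$ invalid ones, so the sorted precision is at most $1/(1+\eta)$. Both cases are contradictions.
\end{proof}

This also gives the ceiling stated in \S\ref{sec:game}. After $\sigma$, let the adversary steal $k$ strings of $T_n$ per round, or all that remain, until $T_n$ is settled. An $s$-step generator obtains at most $sn/(s+k)+O(1)$ strings of $T_n$, so $r\le s/(s+k)$.

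\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Part 1: (a)$\Rightarrow$(b).} Use Theorem~\ref{thm:upper}, where now $K_n=o(n)$. Letting $m\to\infty$ in \eqref{eq:rec} gives recall at least $\alpha s/(s+k)>0$. Consider an initial segment of $G$ whose last string $y$ satisfies $t_{n-1}\prec y\preceq t_n$. It contains $|G\cap T_{n-1}|=\Omega(n)$ valid strings, and by \eqref{eq:err} it contains $o(n)$ invalid ones. So the sorted precision is $1$.

\paragraph{Part 2: (b)$\Rightarrow$(c) and (b)$\Rightarrow$(d).} For (c), take $k=1$ and $s\ge1/\eps$. For (d), take $s=1$.

\medskip
In the next two parts we define decoders by simulation. On any input for which the simulation does not make sense, the decoder returns $\emptyset$.

\paragraph{Part 3: (c)$\Rightarrow$(a).} For each $\eps\in\{1/4,1/5,\dots\}$, fix a generator $\mathcal G_\eps$ as in (c). A message is a tuple $b=(\eps,\sigma,P,n,h,J)$. Here $\sigma$ is a finite single-step chain, $P$ is a finite set of strings, $h$ is a string, and $J\subseteq\{1,\dots,2n\}$ has at most $2\eps n$ elements. There are at most $2^{2nH(\eps)}$ choices of $J$, where $H$ is the binary entropy. The triples $(\eps,\sigma,P)$ form a countable set, so they have a code $\ell_0$ with finite values. Put
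\begin{equation}
\ell(b)=\ell_0(\eps,\sigma,P)+2\log(n+2)+c(h)+2nH(\eps).
\end{equation}
To compute $D(b,z)$, run $\mathcal G_\eps$ on $\sigma$ and then reveal the entries of $z$, one per round. List the outputs up to $h$ that are produced after $\sigma$, ordered by round and then by $\prec$. Delete those whose positions lie in $J$. Return the remaining outputs together with $P$ and the entries of $z$. This decoder does not depend on the target.

Fix $T$ and $\eps$. Since $1-\eps>1/(1+2\eps)$, Lemma~\ref{lem:lock} applies with $k=1$, $r=1-2\eps$ and $\eta=2\eps$. Let $\sigma$ and $n_0$ be as in the lemma, and let $P$ be the set of strings of $T$ used during $\sigma$. Take $n\ge n_0$ with $P\subseteq T_n$, and take any ordering of $T_n$.

After $\sigma$, repeatedly reveal the first unused string of the ordering until $T_n$ is settled. All these strings are stolen, so by \eqref{eq:lock1} there are at most $2\eps n$ of them. By \eqref{eq:lock2}, the list of outputs up to $h=t_n$ has at most $2\eps n$ invalid entries, and hence at most $2n$ entries in all. Let $J$ be the set of positions of the invalid ones.

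With this message, the decoded set after each revelation is exactly the set of used strings of $T_n$. By induction, the literals of the scan are exactly the revealed strings, and the scan is sound. Hence
\begin{equation}
\kappa(T_n)\le\ell_0(\eps,\sigma,P)+2\log(n+2)+c(t_n)+2nH(\eps)+2\eps n.
\end{equation}
The first term does not depend on $n$, and $c(t_n)=o(n)$. Thus $\limsup_n\kappa(T_n)/n\le2H(\eps)+2\eps$. Letting $\eps\to0$ proves (a).

\paragraph{Part 4: (d)$\Rightarrow$(a).} For each of the infinitely many $k$, fix a generator $\mathcal G_k$ as in (d). A message is a tuple $b=(k,\sigma,P,j_1,\dots,j_p)$, where $\sigma$ is a finite $k$-step chain, $P$ is a finite set of strings, $p\ge0$, and $j_i\in\{1,\dots,k+1\}$. With a finite-valued code $\ell_0$ on triples, put
\begin{equation}
\ell(b)=\ell_0(k,\sigma,P)+p\log(k+1)+p+1.
\end{equation}
To compute $D(b,z)$, start from the history $\sigma$ and process the literals $z_1,z_2,\dots$ in turn. For $z_i$, set $u_1=z_i$. For $1\le j<j_i$, let $u_{j+1}$ be the output of $\mathcal G_k$ when the current history is followed by the single batch $\{u_1,\dots,u_j\}$. Call $\{u_1,\dots,u_{j_i}\}$ the $i$-th \emph{chunk}. Then extend the current history by the batch $\{u_1,\dots,u_{\min(j_i,k)}\}$. Return the union of $P$ and the chunks.

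Fix $T$ and $k$, and apply Lemma~\ref{lem:lock} with $r=k/(k+1)^2<1/(k+1)$. Let $P$ be the set of strings of $T$ used during $\sigma$. Take $n\ge n_0$ with $P\subseteq T_n$, and take any ordering of $T_n$.

We extend $\sigma$ one round at a time until $T_n$ is settled. In each round, let $u_1$ be the first unused string of the ordering. For $j=1,\dots,k$, consider the answer of $\mathcal G_k$ to the batch $\{u_1,\dots,u_j\}$.
\begin{itemize}
\item If the answer is empty or lies outside $T_n$, play this batch and end the round. The round is \emph{lost}, and its chunk has size $j$.
\item Otherwise call the answer $u_{j+1}$. By novelty, it is unused and differs from $u_1,\dots,u_j$. If $j=k$, play this batch. The round is \emph{won}, and its chunk has size $k+1$.
\end{itemize}
In both cases, the strings of $T_n$ that become used in the round are exactly those of the chunk. Let $j_1,\dots,j_p$ be the chunk sizes. With this message, the decoded set is again the set of used strings of $T_n$. So the scan is sound, and its literals are the $p$ strings $u_1$.

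Suppose that $W$ rounds are won. The chunks are disjoint and nonempty, so $(k+1)W+(p-W)\le n$. By \eqref{eq:lock1}, $W+|P|\ge kn/(k+1)^2$. Therefore
\begin{equation}
p\le n-kW\le\Bigl(1-\frac{k^2}{(k+1)^2}\Bigr)n+k|P|\le\frac{2n}{k+1}+k|P|.
\end{equation}
The cost of the scan is $\ell(b)+p$, and hence
\begin{equation}
\limsup_{n\to\infty}\frac{\kappa(T_n)}{n}\le\frac{2\bigl(\log(k+1)+2\bigr)}{k+1}.
\end{equation}
Letting $k\to\infty$ proves (a). This part did not use addressability. \qed

\paragraph{Outputting in every round.} The generators in (b) can be made to output at least one string per round. Simulate the original generator and omit any string that has already been output. If nothing is left in some round, output a filler. The $i$-th filler is an unused string that comes after the finitely many $y$ with $c(y)\le2^i$. For large $n$ we have $c(t_n)\le n$, so at most $\log n$ fillers lie up to $t_n$. The new generated language is the old one together with the fillers, so the guarantees in (b) are preserved.

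\subsection{Proof of Corollary~\ref{cor:thick}}\label{app:thick}

Let $T$ be a subset of positive lower density of $U_i$, and let $N$ be the position of $t_n$ in $U_i$. Then $N=O(n)$. The pair $(i,N)$ names $t_n$ in $O(\log n)$ bits, so $\coll$ is addressable.

\paragraph{Eliminating literals.} Condition \eqref{eq:plain} implies (a) by \eqref{eq:plainbound}. Conversely, assume (a), and take a cheapest sound scan of $T_n$ in the order $\prec$. It has a message $b$ of length $o(n)$ and $p=o(n)$ literals. The set $T_n$ is the union of the literals and all decoded sets of the scan. The literals are increasing, so their list is determined by a $p$-element subset of the first $N$ strings of $U_i$. Thus $T_n$ is described by $b$, $i$, $N$, $p$ and this subset. This takes $o(n)+O(\log n)+\log\binom Np=o(n)$ bits.

\paragraph{Packing dimension.} Now let all $U_i$ equal $\Sigma^*$. Suppose that \eqref{eq:plain} holds, and fix $\eps>0$. The collection is covered by the pieces
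\begin{equation}
\coll_a=\{T\in\coll:\ell(T_n)\le\eps n\text{ for all }n\ge a\},\qquad a\in\N.
\end{equation}
The restriction of $T\in\coll_a$ to the first $N$ strings either has fewer than $a$ elements or has code length at most $\eps N$. There are at most $(N+1)^a+2^{\eps N}$ such sets. So the packing dimension is at most $\eps$, for every $\eps>0$.

Conversely, suppose that the packing dimension is zero. For every $a\in\N$, choose a countable cover by pieces of upper box dimension below $1/a$. Describe $T_n$ by $a$, a piece containing $T$, the position $N$ of $t_n$, and the index of $T_n$ among the restrictions of that piece to the first $N$ strings. For large $n$, this takes at most $N/a+O(\log N)$ bits. Since $N=O(n)$ and $a$ is arbitrary, the shortest description has length $o(n)$. \qed

\section{A lower bound on hallucinations}\label{app:tight}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
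Identify $(\Sigma^*,\prec)$ with $\N$. Split each block $[2^j,2^{j+1})$ into consecutive cells of size $2^{\lfloor\theta j\rfloor}$. Let $\coll$ consist of all $T$ such that, within each block, the strings missing from $T$ lie in one cell. Then $t_n=O(n)$. Block $j$ is described by at most $j+2^{\theta j}$ bits, so there is a code with $\ell(T_n)=O(n^\theta)$.

Suppose that a generator always has recall greater than $r>0$. We build a target in stages. We maintain a finite set $X$ with $T'=\N\setminus X\in\coll$, and a history that avoids $X$. Both are initially empty.

In each stage, extend the history to $\sigma$ by applying Lemma~\ref{lem:lock} to $T'$. Choose $n$ very large, and reveal unused strings of $T'_n$ until it is settled. At least $rn$ strings of $T'_n\subseteq[1,2n]$ have now been generated. Among them, only those revealed during $\sigma$ have been revealed at all. So at least $rn/3$ strings of $T'\cap[rn/2,2n]$ are generated and unrevealed. This interval meets $O(n^{1-\theta})$ cells, where the constant depends only on $r$ and $\theta$. Some cell therefore contains $\Omega(n^\theta)$ of these strings, and we add them to $X$. For large $n$, the block of this cell did not meet $X$ before, so the invariant is preserved. To end the stage, reveal the least unrevealed string outside $X$.

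In the limit we obtain a single-step full exhaustion of $T=\N\setminus X\in\coll$. For the value of $n$ in each stage, there are $\Omega(n^\theta)$ hallucinations up to $2n\le t_{2n}$.
\end{proof}

\section{Models with real weights}\label{app:real}

We use two published bounds.
\begin{enumerate}
\item[(F1)] If $N\ge p$, then $N$ real polynomials of degree at most $d$ in $p$ variables take at most $(8edN/p)^p$ sign patterns in $\{-,0,+\}^N$ \citep{warren,gj}.
\item[(F2)] Consider a class of sets with $p$ real parameters in which membership is computed by at most $t$ arithmetic operations, exponentials and comparisons. Its VC dimension is $O(p^2t^2)$ (\citealp{kmac}; \citealp[Thm.~8.14]{ab}).
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Fix the number of states of an automaton, and let $p$ be its number of real parameters. Membership of a string of length at most $j$ is decided by the sign of a polynomial of degree at most $j+2$ in these parameters. There are fewer than $|\Sigma|^{j+1}$ such strings. By (F1), there are $2^{O(p(j+1))}$ possible sets $T\cap\Sigma^{\le j}$. This bound is trivial if there are fewer than $p$ strings. Describe $T_n$ by the number of states, $j=|t_n|$, the index of $T\cap\Sigma^{\le j}$, and $n$. This takes $O(p(|t_n|+1))$ bits.

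For a real-weight model, (F2) bounds the VC dimension on $\Sigma^j$ by a polynomial $v(j)$. By Sauer's lemma, there are at most $(|\Sigma|^j+1)^{v(j)}$ possible sets $T\cap\Sigma^j$. There are countably many programs. Describe $T_n$ by the program, $|t_n|$, the indices of the sets $T\cap\Sigma^j$ for $j\le|t_n|$, and $n$. The number of bits is polynomial in $|t_n|$.

One further bit combines the two kinds of description into a single code. Under the respective growth assumptions, it satisfies $\ell(T_n)=o(n)$. The claims follow from \eqref{eq:plainbound}, Theorem~\ref{thm:upper} and Part 1 of Appendix~\ref{app:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
For an infinite word $x$ over $\Sigma$, let
\begin{equation}
T^x=\{w\in\Sigma^*:w\#\text{ is not a prefix of }x\}.
\end{equation}
This language omits at most one string of each length, so it has exponential growth.

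\paragraph{$T^x$ is a cut-point language.} Assign the digits $e(0)=1$, $e(1)=2$ and $e(\#)=3$. On the empty string, let $r$ take the value $\sum_{i\ge1}e(x_i)5^{-i}$, and put $r(ua)=5r(u)-e(a)$. If $u$ is a prefix of $x$, then $r(u)\in[1/4,3/4]$. For any other string of the same length, $r$ differs from this value by a nonzero integer, so it lies outside $[0,1]$. Since $r(w\#)=5r(w)-3$,
\begin{equation}
w\in T^x\iff\bigl(5r(w)-3\bigr)\bigl(5r(w)-4\bigr)>0.
\end{equation}
Each symbol updates the vector $(1,r(w),r(w)^2)$ linearly, and the product above is linear in this vector. Three states therefore suffice.

\paragraph{The adversary.} Suppose that, on every single-step full exhaustion of every regular language of exponential growth, $G$ is infinite and $G\setminus T$ is finite. Otherwise we are done. We proceed in stages, starting with the empty string $u_1$.

At the start of stage $i$, let $S$ be the finite set of revealed strings. Continue the history as a full exhaustion of the regular language $S\cup u_i\{0,1\}^*$. By assumption, the generator outputs some $y_i\in u_i\{0,1\}^*$ in a later round. Stop at that round. By novelty, $y_i$ has not been revealed. Set $u_{i+1}=y_i\#$, and reveal the least unrevealed string outside $\{y_1,\dots,y_i\}$.

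No $y_i$ is revealed in a later stage, because the strings of $u_j\{0,1\}^*$ are longer than $y_i$ for $j>i$. The last step of each stage ensures that every other string is eventually revealed. Let $x$ be the infinite word that has every $u_i$ as a prefix. Its prefixes that are followed by $\#$ are exactly the $y_i$. We have thus built a single-step full exhaustion of $T^x$ on which every $y_i$ is a hallucination.
\end{proof}

\section{Chronological precision}\label{app:chrono}

\subsection{Paced adversaries}

\begin{proof}[Proof of Theorem~\ref{thm:paced}]
Use the generator of Theorem~\ref{thm:upper}, and put $n=C|A_m|$. This tends to infinity with $m$, and $K_n=o(|A_m|)$. By \eqref{eq:rec}, $G_m$ contains $\Omega(|A_m|)$ valid strings. By \eqref{eq:time}, it contains $o(|A_m|)$ invalid ones. This proves the first statement. Taking $s\ge1/\eps$ gives the forward direction of the second.

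For the converse, fix a generator as in the statement for each $\eps\in\{1/4,1/5,\dots\}$. Fix $T$ and $\eps$. Let the adversary reveal the least unrevealed string of $T$ in odd rounds, and the least unused string of $T$ in even rounds. This exhaustion is full. It is paced, because $|A_m|=m$ and $A_m\subseteq T_{(s+1)m}$.

Let $m$ be the first round after which $T_n$ is settled. All strings revealed up to round $m$ lie in $T_n$, and each even round steals one. For large $n$, at most $2\eps n$ strings of $T_n$ are ever stolen. So the strings revealed in odd rounds and those revealed in even rounds form two increasing sequences, each of length at most $3\eps n$.

Let $T$ be a subset of positive lower density of $U_i$, and let $N\le C'n$ be the position of $t_n$ in $U_i$. The constant $C'$ does not depend on $\eps$. Describe $T_n$ by the following data:
\begin{itemize}
\item $\eps$, $i$ and $N$, in $O(\log n)$ bits;
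\item the two sequences, as subsets of the first $N$ strings of $U_i$, in $6\eps n\log\frac{eC'}{3\eps}+O(\log n)$ bits;
\item the subset $G_m\setminus T$ of $G_m$.
\end{itemize}
The first two items determine the history, and hence $G_m$. We have $|G_m|\le sm=O(n)$, and $m\ge n/(s+1)$ tends to infinity. Chronological precision one gives $|G_m\setminus T|=o(n)$, so the last item costs $o(n)$ bits. Finally, $T_n$ consists of the strings of $A_m\cup(G_m\cap T)$ up to $t_n$. Since $\eps$ is arbitrary, the shortest description satisfies \eqref{eq:plain}.
\end{proof}

\subsection{Deterministic generators and arbitrary adversaries}

\begin{proof}[Proof of Proposition~\ref{prop:jump}]
Let $\Sigma=\{0,1\}$. A language belongs to $\coll$ if it omits the empty string and, for each $l\ge1$, its strings of length $l$ are obtained from $a_l\Sigma^{l-1}$ by deleting at most $l$ strings, for some $a_l\in\Sigma$. These languages have exponential growth and positive lower density in $\Sigma^*$. Length $l$ is described by $O(l^2)$ bits, which gives $\ell(T_n)=O(\log^3n)$.

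Fix a generator. We build $T$ in stages. At the start of stage $i$, the language has been fixed up to some length $J$, and exactly its strings of length at most $J$ have been revealed. Let $g$ be the number of outputs so far, and choose $j\ge i(g+2^{J+1})$. Set $a_l=0$ for $j\le l\le2j$. Reveal the unused strings of $\bigcup_{l=j}^{2j}0\Sigma^{l-1}$, one per round. Stop as soon as the generator has made $j$ outputs in this stage, or no such unused string is left.

None of the outputs of this stage has been revealed. Now fix $T$ up to a length that is at least $2j$ and covers all outputs so far. At lengths $l\ge j$, exclude all outputs of this stage. This is allowed because there are at most $j$ of them. At lengths $J<l<j$, choose $a_l$ so that at least half of the outputs of this stage of length $l$ are invalid. End the stage by revealing all remaining strings of $T$ of the lengths that have been fixed.

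If we stopped because of $j$ outputs, the fraction of valid outputs at that moment is at most
\begin{equation}
\frac{g+2^{J+1}+j/2}{j}\le\frac12+\frac1i.
\end{equation}
Otherwise, at most $g$ strings of $T$ with length in $[j,2j]$ ever belong to $G$. For $n=|T\cap\Sigma^{\le2j}|\ge2^{2j-1}-2j$, we then have $|G\cap T_n|\le2^j+g\le2^j+j$. One of the two cases occurs infinitely often. The first gives chronological precision at most $1/2$, and the second gives recall $0$.
\end{proof}

\subsection{Randomized generators and arbitrary adversaries}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Simulate the generator of Theorem~\ref{thm:upper} with $s=1$, and call its outputs \emph{proposals}. For $j\ge1$, put
\begin{equation}
h(j)=\bigl\lceil2^{\sqrt j}\bigr\rceil,\qquad r_j=\bigl\lceil\log(j^2h(j))\bigr\rceil=O(j).
\end{equation}
Divide the proposals of length $j$, in order of time, into phases $0,1,2,\dots$ of $jh(j)$ proposals each. Output a proposal of phase $r$ with probability $\min\{1,2^{r-r_j}\}$, independently of all others. Never output the empty string. The simulation ignores these choices. The new generator is novel, because it outputs a subsequence of the proposals at their original times.

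Fix $T$ and the exhaustion. The proposals are then deterministic. All strings of length $j$ precede $t_n$ for $n=g(j)+1\le|\Sigma|^{j+1}$, and exponential growth gives $|t_n|=O(j)$. By \eqref{eq:err}, the number of invalid proposals of length $j$ is at most polynomial in $j$. It is therefore at most $h(j)$ for all $j\ge j_0$, for some $j_0\ge1$.

\paragraph{Recall and sorted precision.} Among the proposals of length at most $j$, at most $1+\sum_{i=1}^jr_i\,i\,h(i)=O(j^3h(j))$ are output with probability less than one. For $j=|t_n|=O(\log n)$, this is $o(n)$. So only $o(n)$ proposals in $T_n$ can be suppressed, and no hallucination is added. As in Part 1 of Appendix~\ref{app:main}, the recall is at least $\alpha/(k+1)$ and the sorted precision is $1$.

\paragraph{Chronological precision.} Let $\mu_m$ be the expected number of outputs up to round $m$, and let $\nu_m$ be the expected number of hallucinations. Write $\mu_{m,j}$ and $\nu_{m,j}$ for the contributions of length $j$. Since infinitely many proposals are output with probability one, $\mu_m\to\infty$.

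Let $j\ge j_0$. If all proposals of length $j$ so far are in phase $0$, then $\nu_{m,j}\le h(j)2^{-r_j}\le j^{-2}$. Otherwise, let $r\ge1$ be the current phase and let $p$ be the output probability of phase $r-1$. That phase is complete, so $\mu_{m,j}\ge p\,j\,h(j)$. On the other hand, $\nu_{m,j}\le2p\,h(j)$. In both cases $\nu_{m,j}\le j^{-2}+2\mu_{m,j}/j$. Summing, for every $J\ge j_0$ we get
\begin{equation}
\nu_m\le|\Sigma|^{J}+2+\frac2J\,\mu_m.
\end{equation}
Hence $\nu_m=o(\mu_m)$.

The partial sums of independent Bernoulli variables are almost surely bounded if their means are bounded. If the means diverge, the partial sums are almost surely asymptotic to their means. Thus, almost surely, $|G_m|\sim\mu_m$ and $|G_m\setminus T|=O(\nu_m+1)=o(\mu_m)$. The chronological precision is therefore $1$.
\end{proof}

\end{document}
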